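# Tight Storage Bounds for Deterministic Nash Equilibrium Approximation in Contractive Mean-Field Games with Entering and Leaving Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A processing center learns the parameter of each agent that enters or leaves a static mean-field game. It must estimate the equilibrium mean variables of the final $n$ agents to within $\epsilon$. This paper determines how many bits it must keep between events. Actions and parameters lie in $[0,1]$. The best response is $L$-Lipschitz in the parameter and is a contraction in the mean, with factor $1-\gamma\ge 1/2$. The center is deterministic, knows the best response function, and is not charged for computation. For fixed $L$, small $\epsilon$, $n\ge(\gamma\epsilon)^{-8}$ and at most $\kappa n$ departures, the optimal worst-case storage is
$$\Theta\Big(\min\Big\{\Big(\frac{1+\kappa}{\gamma\epsilon}\Big)^{2/3},\ \frac1\epsilon\Big\}\log n\Big)\ \text{bits}.$$
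The known method, a histogram of quantized parameters, uses order $(\gamma\epsilon)^{-1}\log n$ bits. For fixed $\gamma$, it is therefore optimal in order exactly when the population may turn over $\Omega(\epsilon^{-1/2})$ times.

## I. INTRODUCTION

In a large mean-field game, one number describes the equilibrium. An agent that knows the equilibrium mean can find its own action. A center that computes this number for a changing population must remember much more, because later arrivals move the equilibrium and the earlier agents respond to the move.

Nekouei, Alpcan and Nair [1] proposed that the center quantize the agents' parameters into $k$ cells and store the number of agents in each cell. Part of their motivation was a population that agents keep entering and leaving. Their method stores $k\log_2k+k\log_2 n$ bits. Their error bound calls for $k$ of order $1/(\gamma\epsilon)$, where $\epsilon$ is the accuracy and $1-\gamma$ is the contraction factor. This paper asks how many of these counters are needed, and how the answer depends on the number of departures.

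### A. Related work

Jacquot et al. [2] and Cont and Hu [3] bound the error caused by grouping similar players. In their setting the whole population is available when the groups are formed.

The exponent $2/3$ is familiar from the compression of a fixed data set. It occurs in the entropy of convex hulls in Hilbert space [4], and it is the case $d=1$ of the exponent $2d/(d+2)$ for kernel summaries [5]. Related exponents occur in streaming algorithms for support vector machines [6], [7].

The general deterministic way to maintain such a summary in a stream is merge-and-reduce; see [8]. It uses about $\log n$ levels, each with accuracy $\epsilon/\log n$. A summary with $O(\epsilon^{-2/3})$ points thus becomes one with $O(\epsilon^{-2/3}\log^{5/3}n)$ points. In the mean-field limit $n\to\infty$, this bound is worse than that of the histogram. Sampling reduces the overhead [7], and general linear queries under deletions are treated in [9], but those methods are randomized.

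Deterministic bounds that are tight in bits are known for quantiles and frequency counts in streams without deletions [10], [11]. Streams with a bounded number of deletions are studied in [12], and deterministic frequency estimation in that model is studied in [13]. Our lower bound builds on Wang's theorem [11] that $k$ parallel approximate counters need $\Omega(k\log n)$ bits.

### B. Contributions

We determine the worst-case storage of a deterministic center up to a constant factor, jointly in the population size, accuracy, contraction gap and number of departures. The result holds for bounded parameters, a contraction factor of at least $1/2$, small $\epsilon$ and $n\ge(\gamma\epsilon)^{-8}$. To our knowledge, no lower bound was known for this problem, nor a deterministic improvement on the histogram that persists as $n\to\infty$ with $\gamma$ fixed.

The upper bound rests on a rounding rule whose errors on different time scales combine with no loss depending on $n$. The lower bound repeatedly adds and removes agents so that the center's small errors build up in one direction. The difficulty there is to ensure that every departing agent is actually present.

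Section II gives the model, and Section III states the main theorem. Section IV describes the optimal methods, and Section V gives the lower bound. Section VI concludes. The proofs are in the appendices.

## II. SYSTEM MODEL

We use the game of [1], with actions and parameters in $[0,1]$. Agent $i$ has parameter $\alpha_i$, chooses $x_i$, and receives utility $u(x_i,z_{i,n},\alpha_i)$, where
$$z_{i,n}=\frac1{n-1}\sum_{j\ne i}x_j$$
is its *mean variable*. The best response $\mathrm{Br}(z,\alpha)=\arg\max_{x\in[0,1]}u(x,z,\alpha)$ is assumed to be unique and to satisfy
$$|\mathrm{Br}(z,\alpha)-\mathrm{Br}(z',\alpha')|\le L_z|z-z'|+L|\alpha-\alpha'|,\qquad L_z=1-\gamma<1. \tag{1}$$
Every function from $[0,1]^2$ to $[0,1]$ satisfying (1) arises in this way, for example from $u=-(x-\mathrm{Br}(z,\alpha))^2$. The game has a unique Nash equilibrium [1, Lemma 1]. We write $x^\star_{i,n}$ and $z^\star_{i,n}$ for its actions and mean variables.

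An *event* is an arrival or a departure, together with the parameter of the agent concerned.

**Definition 1.** A *history with turnover* $\kappa\in[0,\infty]$ is a finite sequence of events that starts with no agents and ends with exactly $n$. Only present agents may leave, at most $n$ agents are present at any time, and there are at most $\kappa n$ departures.

**Definition 2.** A *center* is a deterministic finite automaton that reads events and assigns an output $\tilde z$ to each state. Its *storage* is $\log_2$ of its number of states. It is *$\epsilon$-accurate* if $\max_i|\tilde z-z^\star_{i,n}|\le\epsilon$ after every history with turnover $\kappa$.

Given such an output, each agent recovers its equilibrium action to within $\epsilon$ as $\mathrm{Br}(\tilde z,\alpha_i)$.

The center may depend on $\mathrm{Br}$, $n$, $\epsilon$ and $\kappa$. Let $S$ be the least storage of an $\epsilon$-accurate center, maximized over all functions $\mathrm{Br}$ satisfying (1).

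**Remark 1.** As in [1], the center knows the form of the utilities, and only the retained data are counted. The description of $\mathrm{Br}$ and the workspace used while processing an event are free.

## III. STORAGE ANALYSIS

Throughout, we assume
$$0<\gamma\le\tfrac12,\qquad 0<\epsilon\le\epsilon_0,\qquad n\ge(\gamma\epsilon)^{-8}, \tag{2}$$
where $\epsilon_0\in(0,1)$ is a small constant depending only on $L$. For the final population, put
$$F(z)=\frac1n\sum_{i=1}^n\mathrm{Br}(z,\alpha_i),$$
and let $\hat z$ be the fixed point of $F$. The following lemma is a version of [1, Proposition 3] with an explicit constant.

**Lemma 1.** The function $F(z)-z+\gamma z$ is nonincreasing. Moreover, $\max_i|z^\star_{i,n}-\hat z|\le 1/(\gamma n)\le\epsilon/4$.

*Proof:* See Appendix A. ∎

Our main result is the following.

**Theorem 1.** For every $L>0$ there are constants $\epsilon_0,c_1,c_2>0$ such that, under (2) and for every $\kappa\in[0,\infty]$,
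$$c_1K\log n\le S\le c_2K\log n,\qquad K=\min\Big\{\Big(\frac{1+\kappa}{\gamma\epsilon}\Big)^{2/3},\ \frac1\epsilon\Big\}.$$

*Proof:* The first term attains the minimum only if $1+\kappa\le\gamma\epsilon^{-1/2}$. The upper bound therefore follows from Lemma 1 and Propositions 2 and 3 below. The lower bound is Proposition 4. ∎

Three consequences hold in the range (2).

1. For fixed $\gamma$ and bounded turnover, the optimal storage is $\Theta(\epsilon^{-2/3}\log n)$, however large $n$ is.
2. The cost grows like $(1+\kappa)^{2/3}$ until $1+\kappa=\gamma/\sqrt\epsilon$. Further departures do not change its order.
3. The factor $1/\gamma$ in the cost of the histogram can be avoided. For $\gamma\le\sqrt\epsilon$, the optimal storage is $\Theta(\epsilon^{-1}\log n)$ at every turnover.

## IV. APPROXIMATING THE EQUILIBRIUM AT THE PROCESSING CENTER

### 1) Tracking sums across time scales

We first consider a stream of vectors. The automaton below keeps rounded averages over blocks of lengths $1,2,4,\dots$. At each step it discards a vector $D(t)$.

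**Lemma 2.** Let $q\ge2$, $1/p+1/q=1$, $T=2^J\ge2$, $\eta>0$ and $A\in\mathbb R^{N\times N}$. Let $\mathcal N\subset\mathbb R^N$ be a finite set such that each $v$ with $\|v\|_p\le1$ has some $w\in\mathcal N$ with $\|A(v-w)\|_q\le\eta$.

There is a deterministic automaton with $O(J\log(2|\mathcal N|)+\log q)$ bits of storage that reads any $x(0),\dots,x(T-1)$ in the unit $\ell_p$ ball. It emits a vector $D(t)$ at each step and a vector $y$ at the end, and these satisfy
$$A\sum_tx(t)=y+\sum_tD(t),\qquad \sum_t\|D(t)\|_q\le200\,q\eta T.$$

*Proof:* See Appendix B. ∎

The error per step does not depend on the number $J$ of time scales. Each average is encoded relative to the current average at the next scale, and uniform convexity bounds the sum of the squares of these differences. The rounding rule preserves this bound. It also makes the errors from different scales add in squares.

We place a Misra–Gries summary [14] before this automaton and another after it. Write $e_i$ for the standard basis vectors.

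**Proposition 1.** Let $1\le k\le N\le M$ be integers with $M\ge2$. Let $A\in[-1,1]^{N\times N}$ and $q=2+\log_2(N/k)$. There is a deterministic automaton with $O(kq\log M)$ bits of storage that reads at most $M$ indices $i_t$ and outputs $\sum_tAe_{i_t}$ with $\ell_\infty$ error $O(q^{3/2}M/\sqrt k)$. The constants are absolute.

*Proof:* See Appendix C. ∎

### 2) A center for low turnover

Unlike the histogram, this center uses $\mathrm{Br}$ in deciding what to store. It keeps a coarse histogram exactly and tracks the corrections on finer grids by Proposition 1. Since $q$ depends only on $N/k$, the costs and errors of the corrections form convergent series.

**Proposition 2.** Assume (2) and $1+\kappa\le\epsilon^{-1/2}$. Some center with storage $O\big(((1+\kappa)/(\gamma\epsilon))^{2/3}\log n\big)$ always outputs $\hat z$ to within $\epsilon/2$.

*Proof:* See Appendix D. ∎

### 3) A center for arbitrary turnover

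The second center stores rounded values of $F$ on a grid of candidate means.

**Proposition 3.** Assume (2). For every $\kappa$, some center with storage $O(\epsilon^{-1}\log n)$ always outputs $\hat z$ to within $\epsilon/2$.

*Proof:* See Appendix D. ∎

**Remark 2.** Neither center needs real-valued messages. Rounding each parameter to within $\gamma\epsilon/(4L)$ moves $\hat z$ by at most $\epsilon/4$, so both centers remain $\epsilon$-accurate. Each event then takes $\log_2(1/(\gamma\epsilon))+O(1)$ bits to report, as in [1].

## V. A LOWER BOUND FOR EVERY DETERMINISTIC CENTER

Consider words over the alphabet $\{0,\pm e_1,\dots,\pm e_k\}\subset\mathbb Z^k$. Put $b=\lfloor n/(8k)\rfloor$. Call a word *admissible* if its length is at most $(1+\kappa)n/4$ and all its prefix sums lie in $[-b,b]^k$.

The first lemma embeds a sign matrix in a game. Late arrivals steer the equilibrium to a point that reveals one chosen row. Added points are used in a similar way to steer an optimizer in [6].

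**Lemma 3.** Assume (2), $L=1$ and $k\le1/(96\epsilon)$. For every $G\in\{\pm1\}^{k\times k}$ there is a best response satisfying (1) with the following property. Every $\epsilon$-accurate center for it with $W$ states yields a $W$-state automaton over the above alphabet such that
$$\|G(x-x')\|_\infty\le192\,k\gamma\epsilon n$$
whenever $x,x'$ are the sums of admissible words that have equal length and end in the same state.

*Proof:* See Appendix E. ∎

The next lemma is a one-sided variant of Wang's bound for parallel counters [11, Theorem 1.7] that allows perturbed increments. As in [11], its proof labels each state by the extreme sums that reach it.

**Lemma 4.** Give each letter $\sigma\in\{0,\pm1\}^d$ a value $\nu(\sigma)\in\mathbb R^d$ with $\|\nu(\sigma)-\sigma\|_\infty\le1/8$, and extend $\nu$ additively to words. Let an automaton over these letters have $W$ states, and let $m$ be a positive integer with $mW<(m/32)^{d/2}$. From any state there are words $\omega_0,\dots,\omega_d$ of length $m$ that end in a common state and satisfy
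$$\nu_i(\omega_i)\ge\nu_i(\omega_0)\quad(1\le i\le d),\qquad\sum_{i=1}^d\big(\nu_i(\omega_i)-\nu_i(\omega_0)\big)\ge\frac{dm}4 .$$

*Proof:* See Appendix F. ∎

We apply Lemma 4 many times. To keep the words admissible, we must modify the rows of $G$ as the sums approach the boundary of the box. We therefore need a matrix that stays well invertible under such modifications.

**Lemma 5.** For $k\ge800$ there is $G\in\{\pm1\}^{k\times k}$ with the following property. Suppose $g\in\mathbb R^{k\times k}$ satisfies $g_{wv}G_{wv}\ge1/2$ for at least $7/8$ of the pairs $(w,v)$. Then there is a set $\mathcal J$ of $\lfloor k/800\rfloor$ rows such that, for every $\sigma\in[-1,1]^{\mathcal J}$, the system $g_{\mathcal J}x=\sigma$ has a solution with $\|x\|_1\le8\sqrt k$.

*Proof:* See Appendix F. ∎

**Proposition 4.** Under (2), $S=\Omega(K\log n)$, with a constant depending only on $L$.

*Proof:* See Appendix G. ∎

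## VI. CONCLUSIONS

Under assumptions (1) and (2), we determined the worst-case storage of a deterministic processing center up to a constant factor. For fixed $\gamma$ and bounded turnover, knowledge of the best response lets the center replace order $\epsilon^{-1}$ counters by the equivalent of order $\epsilon^{-2/3}$. The saving disappears at turnover of order $\epsilon^{-1/2}$. We have not tried to minimize the workspace or the time per event, and the exponent $8$ in (2) is not optimized.

## APPENDIX A: PROOF OF LEMMA 1

The first claim holds because $F$ is $(1-\gamma)$-Lipschitz. It implies $|z-\hat z|\le|F(z)-z|/\gamma$ for all $z$.

Let $\bar x$ be the average of all equilibrium actions. Then
$$|z^\star_{i,n}-\bar x|=\frac{|\bar x-x^\star_{i,n}|}{n-1}\le\frac1n .$$
Since $\bar x=\frac1n\sum_i\mathrm{Br}(z^\star_{i,n},\alpha_i)$, we get $|F(\bar x)-\bar x|\le L_z/n$. Hence $|z^\star_{i,n}-\hat z|\le1/n+L_z/(\gamma n)=1/(\gamma n)$. By (2), this is at most $\epsilon/4$.

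## APPENDIX B: PROOF OF LEMMA 2

Put $\varphi=\|\cdot\|_p^2$ and $\psi=\|\cdot\|_q^2$. We use the inequality [15]
$$\tfrac12\big(\varphi(x+v)+\varphi(x-v)\big)\ge\varphi(x)+(p-1)\|v\|_p^2, \tag{3}$$
and the reverse inequality with $\psi,q$ in place of $\varphi,p$. Thus $\varphi(x+tv)-(p-1)t^2\|v\|_p^2$ is convex in $t$, and its analogue for $\psi$ is concave. As $p-1\ge1/q$, it follows that
$$\varphi(x+v)\ge\varphi(x)+\langle\nabla\varphi(x),v\rangle+\|v\|_p^2/q, \tag{4}$$
$$\psi(x+v)\le\psi(x)+\langle\nabla\psi(x),v\rangle+q\|v\|_q^2. \tag{5}$$

### 1) Construction

The *block* of level $j$ and index $i\in\mathbb Z$ is the set of integers in $[i2^j,(i+1)2^j)$. Its *ancestors* are the blocks of higher level that contain it. For $f:\mathbb Z\to\mathbb R^N$, let $E_jf$ replace $f$ by its average on each block of level $j$. Let $(\tau_jf)(t)=f(t-2^j)$.

Extend the input $x$ by zero. For $0\le j\le J$ we construct functions $\bar m_j$ and $m_j$, constant on blocks of level $j$, with
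$$\bar m_0=x,\qquad \bar m_j=\tau_jE_jm_{j-1}\quad(j\ge1).$$
For $j\ge1$, the value $\bar m_j(t)$ depends only on times before $t$. Set $m_J=0$, and set $m_j(t)=0$ for $t\notin[0,T)$.

We also use radii $\rho_j$ and accumulated errors $h_j$, constant on blocks of level $j$. Set $\rho_J=1$ on $[0,T)$, $\rho_j(t)=0$ for $t<0$, and $h_J=h_{J+1}=0$. Put $\lambda=(100q\eta)^{-2}$.

At time $t\in[0,T)$, take the levels $j<J$ at which a block begins, in decreasing order. For each, perform the following steps, with all functions evaluated at $t$.

1. Let $\rho_j$ be the least number of the form $2^r$, $r\in\mathbb Z$, that is at least
$$\max\{\|\bar m_j-m_{j+1}\|_p,\ \rho_{j+1}/2,\ \tau_j\rho_j/2\}.$$
2. Choose the first $w\in\mathcal N$ for which $\bar m_j$ lies in the closed convex set
$$C=\{m:\|A(m-m_{j+1}-\rho_jw)\|_q\le\eta\rho_j\}.$$
Such a $w$ exists by hypothesis. Call $(\rho_j,w)$ the *code* of the block.
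3. Let $m_j$ minimize $\varphi(m)+\lambda\langle\nabla\psi(h_{j+2}),Am\rangle$ over $C$. The minimizer exists and is unique by (4).
4. Put $h_j=h_{j+2}+A(m_j-\bar m_j)$.

Then emit $D(t)=-h_0(t)-h_1(t)=A\sum_{j<J}(\bar m_j-m_j)(t)$. At the end, emit
$$y=A\sum_{j=1}^J\sum_{t\ge T}\bar m_j(t).$$

Averaging and shifting preserve sums over $\mathbb Z$. Hence $\sum_{j=0}^J\sum_{t\in\mathbb Z}(\bar m_j-m_j)(t)$ telescopes to $\sum_tx(t)$. Since $\bar m_J$ vanishes on $[0,T)$, this proves the identity in the lemma.

### 2) Error

Write $\|f\|_*^2=T^{-1}\sum_{t\in\mathbb Z}\|f(t)\|_p^2$. For $0\le j\le J$ define
$$a_j=\|m_j-\bar m_j\|_*,\quad b_j=\|m_j-E_{j+1}m_j\|_*,\quad c_j=\|(I-\tau_{j+1})E_{j+1}m_j\|_* .$$
In particular, $b_J=c_J=0$. Put
$$V=\sum_j(a_j^2+b_j^2),\quad P=\frac1T\sum_{j<J}\sum_{t=0}^{T-1}\rho_j(t)^2,\quad H=\frac1T\sum_{t=0}^{T-1}\big(\psi(h_0(t))+\psi(h_1(t))\big).$$

Since $\bar m_j\in C$, optimality in step 3 and (4) give
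$$\varphi(m_j)+\lambda\langle\nabla\psi(h_{j+2}),h_j-h_{j+2}\rangle+\|m_j-\bar m_j\|_p^2/q\le\varphi(\bar m_j).$$
Also $\|h_j-h_{j+2}\|_q\le2\eta\rho_j$. By (5), for $j<J$ and $0\le t<T$,
$$\varphi(m_j)+\|m_j-\bar m_j\|_p^2/q+\lambda\big(\psi(h_j)-\psi(h_{j+2})\big)\le\varphi(\bar m_j)+4\lambda q\eta^2\rho_j^2 .$$
For all other pairs $(j,t)$ we have $m_j(t)=0$, so the same inequality holds without the two terms containing $\lambda$.

By (3), $\|\bar m_{j+1}\|_*^2+b_j^2/q\le\|m_j\|_*^2$ for $j<J$. We sum over $j$ and $t$ and telescope, as in the martingale inequalities of [16]. Since $\|x\|_*\le1$, the result is
$$\frac Vq+\lambda H\le1+\frac{P}{2500q}. \tag{6}$$

We next bound $P$ in terms of $V$. If $f$ is constant on blocks of level $j+2$, then
$$\|(I-\tau_{j+1})f\|_*=\|(I-\tau_{j+2})f\|_*/\sqrt2 .$$
Indeed, the two differences agree on the first half of each such block, and the first vanishes on the second half. For $j<J$ we have $c_j=\|(I-\tau_{j+1})\bar m_{j+1}\|_*$, and $\bar m_{j+1}$ is within $a_{j+1}+b_{j+1}$ of $E_{j+2}m_{j+1}$. Therefore
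$$c_j\le c_{j+1}/\sqrt2+2(a_{j+1}+b_{j+1}).$$
Taking Euclidean norms in $j$ gives $\|c\|_2\le7(\|a\|_2+\|b\|_2)$.

The triangle inequality gives $\|\bar m_j-m_{j+1}\|_*\le a_j+b_j+c_j+a_{j+1}$. Thus
$$\sum_{j<J}\|\bar m_j-m_{j+1}\|_*^2\le(9\|a\|_2+8\|b\|_2)^2\le145V .$$
The last two entries of the maximum in step 1 are powers of two or zero, so
$$\rho_j^2\le4\|\bar m_j-m_{j+1}\|_p^2+\rho_{j+1}^2/4+(\tau_j\rho_j)^2/4 .$$
Summing yields $P\le580V+(P+1)/4+P/4$, that is, $P\le1160V+1/2$.

Substitution in (6) gives $V/(2q)+\lambda H\le2$. Consequently
$$\frac1T\sum_t\|D(t)\|_q\le\sqrt{2H}\le\frac2{\sqrt\lambda}=200q\eta .$$
We also obtain $P\le4641q$. Every radius on $[0,T)$ therefore satisfies
$$2^{-J}\le\rho_j(t)\le\sqrt{4641qT}. \tag{7}$$

### 3) Storage

At time $t$, the *age* of the block of level $j$ and index $i$ is $\lfloor t/2^j\rfloor-i$. The automaton stores $t$ and the codes of the blocks with nonnegative index, level below $J$, and age in $\{0,\dots,6\}$.

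These codes determine $m_j$ on every stored block, by downward induction on $j$. To see this, note that step 3 needs only the block's code, $m_{j+1}$ and $h_{j+2}$. Every ancestor of a stored block has age at most $3$. The vector $h_{j+2}$ is a sum of terms $A(m_l-\bar m_l)$ on ancestors of levels $l\ge j+2$. If such an ancestor has index $r$, then $\bar m_l$ is the average of $m_{l-1}$ on the blocks with indices $2r-2$ and $2r-1$. The ancestor of level $l-1$ has index $2r$ or $2r+1$, so these two blocks have age at most $6$. Every value needed is thus either zero by definition or belongs to a stored block of higher level.

The next time step uses only the new input, stored radii and values recovered in this way. The vector $y$ depends only on the last two blocks of each level, so it can also be recovered.

The stored elements of $\mathcal N$ take $O(J\log(2|\mathcal N|))$ bits. To encode the radii, fix an age $a\le6$. Let $2^{r_j}$ be the radius of the stored block of level $j$ and age $a$. Such blocks exist for an initial segment of levels. The parent of each has age at most $a$, so step 1 gives $r_j\ge r_{j+1}-7$. Store the top exponent directly, and store the nonnegative integers $r_j-r_{j+1}+7$ in unary. Their sum telescopes, so by (7) this takes $O(J+\log q)$ bits.

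## APPENDIX C: PROOF OF PROPOSITION 1

We obtain $\mathcal N$ by Maurey's sampling argument [17]. If $\|v\|_p\le1$, then $v'=N^{-1/q}v$ satisfies $\|v'\|_1\le1$. Hence $v'$ is the mean of a random vector in $\{\pm e_1,\dots,\pm e_N\}$. For independent copies $\xi_1,\dots,\xi_k$, repeated use of (5) gives
$$\mathsf E\Big\|\sum_{l=1}^kA(\xi_l-v')\Big\|_q^2\le4qkN^{2/q}.$$
Let $\mathcal N$ consist of all averages of $k$ signed basis vectors, multiplied by $N^{1/q}$. It satisfies the hypothesis of Lemma 2 with
$$\eta=2\sqrt{q/k}\,N^{2/q},\qquad|\mathcal N|\le\binom{2N+k}{k}\le(3eN/k)^k .$$

A *filter* [14] holds a nonnegative integer vector with fewer than $k$ nonzero entries. On reading a symbol, it increments the corresponding entry. If $k$ entries are now nonzero, it subtracts their indicator vector and emits that vector as a *batch*.

*First stage.* Pass the input through a filter. Let $T$ be the least power of two exceeding $M/k$, so that $2\le T\le2M/k$. Fewer than $T$ batches are emitted.

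*Second stage.* Multiply each batch by $k^{-1/p}$ and feed it to the automaton of Lemma 2. When the output is requested, complete this sequence to length $T$ with zeros. If $f$ is the final content of the filter, then
$$\sum_tAe_{i_t}=Af+k^{1/p}\Big(y+\sum_tD(t)\Big). \tag{8}$$

*Third stage.* Put $\Delta=200q\eta k^{-1/q}$. Keep the $k$ coordinates of $D(t)$ of largest absolute value, and round them toward zero to multiples of $\Delta$. Feed the resulting units of size $\Delta$ to a second filter, whose symbols are the $2N$ pairs of a coordinate and a sign. Discard its batches. Its final content gives an estimate of $\sum_tD(t)$.

Each coordinate of this estimate has three sources of error.

- An omitted coordinate of $D(t)$ has size at most $k^{-1/q}\|D(t)\|_q$. These errors total at most $T\Delta$.
- The rounding errors total at most $T\Delta$.
- The filter reads at most $k^{1-1/q}\sum_t\|D(t)\|_q/\Delta\le kT$ units. It therefore discards at most $T$ batches, causing an error of at most $T\Delta$.

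By (8), the total error is at most
$$3T\Delta k^{1/p}\le2400\,q^{3/2}(N/k)^{2/q}\frac M{\sqrt k}\le9600\,q^{3/2}\frac M{\sqrt k}.$$
The filters use $O(k\log M)$ bits, and the second stage uses $O(kq\log M)$ bits.

## APPENDIX D: PROOFS OF PROPOSITIONS 2 AND 3

### 1) Proof of Proposition 2

Let $M=\lceil(1+\kappa)n\rceil\le n^2$. Let $k=16^I$ be a number with $k^{3/2}\le M$, to be chosen below. For $0\le i\le I$ put $N_i=4^ik$ and $k_i=2^{-i}k$.

Let $Q_i$ map a point of $[0,1]$ to the midpoint of its cell in the partition into $N_i$ equal intervals. These partitions are nested. With $B_i(z,\alpha)=\mathrm{Br}(Q_iz,Q_i\alpha)$, condition (1) gives
$$|B_i-B_{i-1}|\le\frac{2(1+L)}{N_i},\qquad|\mathrm{Br}-B_I|\le\frac{1+L}{k^{3/2}}.$$

An exact histogram with $k$ cells determines the sum of $B_0(z,\alpha)$ over the present agents, for all $z$. For $i\ge1$, regard $B_i-B_{i-1}$ as an $N_i\times N_i$ matrix. Rescale it and apply Proposition 1 with $k_i$ in place of $k$, so that $q=2+3i$. Use one copy for arrivals and one for departures, and subtract their outputs.

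The storage is
$$O\Big(k\log n\sum_{i\ge0}(2+3i)2^{-i}\Big)=O(k\log n).$$
Dividing by $n$, we obtain a function $\tilde F$ with
$$\|\tilde F-F\|_\infty=O\Big(\frac{1+\kappa}{k^{3/2}}\sum_{i\ge0}(2+3i)^{3/2}2^{-3i/2}\Big)\le\frac{C_L(1+\kappa)}{k^{3/2}},$$
where $C_L\ge1$ depends only on $L$.

Choose the least $k$ for which the last bound is at most $\gamma\epsilon/4$. Then $k^{3/2}=O((1+\kappa)/(\gamma\epsilon))$, which is at most $M$ by (2) when $\epsilon_0$ is small.

Output any $z$ with $|\tilde F(z)-z|\le\gamma\epsilon/4$. Such a point exists because $\hat z$ qualifies. It satisfies $|F(z)-z|\le\gamma\epsilon/2$, so Lemma 1 gives $|z-\hat z|\le\epsilon/2$.

### 2) Proof of Proposition 3

Let $m=\lceil4/\epsilon\rceil$, $\delta=\gamma\epsilon/4$, and $z_l=l/m$ for $0\le l\le m$. For each $l$, maintain the sum of $\lfloor\mathrm{Br}(z_l,\alpha)/\delta\rfloor$ over the present agents. This takes $O(m\log(n/\delta))=O(\epsilon^{-1}\log n)$ bits. It gives values $\tilde F(z_l)\ge0$ with $0\le F(z_l)-\tilde F(z_l)\le\delta$.

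Output the largest $z_l$ with $\tilde F(z_l)\ge z_l$. Then $z_l\le\hat z$, with equality if $l=m$. If $l<m$, then $F(z_{l+1})-z_{l+1}<\delta$. Lemma 1 then gives $\hat z\le z_{l+1}+\delta/\gamma\le z_l+\epsilon/2$.

## APPENDIX E: PROOF OF LEMMA 3

### 1) The game

Let $h=1/(16k)$ and $\beta=h/4$. For $1\le w\le k$ put
$$I_w=\big[\tfrac12+(2w-2)h,\ \tfrac12+(2w-1)h\big]\subset\big[\tfrac12,\tfrac58\big].$$
Let $\zeta(z)$ be $L_z$ times the length of $[0,z]\cap\bigcup_wI_w$, so that $0\le\zeta\le1/16$.

For $1\le v\le k$, let $\phi_v$ be the continuous function that equals $\beta G_{wv}$ on $I_w$, is affine between consecutive intervals, and is constant on the two outer intervals. Put $\phi_{-v}=-\phi_v$ and $\phi_0=0$.

An agent has *type* $v\in\{-k,\dots,k\}$ if its parameter is $\alpha^{(v)}=\frac78+\frac v{8k}$. Define
$$\mathrm{Br}(z,\alpha)=\tfrac12+\zeta(z)+\begin{cases}\frac13-\alpha,&0\le\alpha\le\frac12,\\ \phi_v(z),&\alpha=\alpha^{(v)},\end{cases}$$
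and interpolate linearly in $\alpha$ elsewhere.

All values lie in $[0,1]$. The slope in $z$ is $L_z$ on each $I_w$. Elsewhere its absolute value is at most $2\beta/h=1/2\le L_z$. The absolute slope in $\alpha$ is at most $\max\{1,\ 4(\frac16+\beta),\ 16k\beta\}=1$. Hence (1) holds.

### 2) Steering the equilibrium

Put $n_1=\lfloor n/2\rfloor$. The *net vector* of $n_1$ typed agents has as its $v$th entry the number of agents of type $v$ minus the number of type $-v$.

Suppose two partial histories with turnover $\kappa$ end in the same state, each with $n_1$ typed agents present. Let their net vectors be $x$ and $x'$. Fix $w$, and let $z_w$ be the midpoint of $I_w$. Complete both histories by $n-n_1$ arrivals with a common parameter $\alpha\le1/2$, chosen so that
$$\Big(1-\frac{n_1}n\Big)\Big(\frac13-\alpha\Big)=z_w-\frac12-\zeta(z_w)-\frac\beta n(Gx)_w .$$
This is possible because the right side lies in $[-\frac1{128},\frac{17}{128}]$, while the left side covers $[-\frac1{12},\frac16]$.

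The first population now has fixed point $z_w$. Let $z'$ be the fixed point of the second. The center gives the same output on both, so Lemma 1 yields $|z'-z_w|\le3\epsilon\le h/2$. Thus $z'\in I_w$. Subtracting the two fixed point equations gives
$$\frac\beta n\big|(G(x-x'))_w\big|=\gamma|z'-z_w|\le3\gamma\epsilon .$$
Since $w$ was arbitrary, $\|G(x-x')\|_\infty\le192k\gamma\epsilon n$.

### 3) From words to histories

Suppose $\kappa\le1$. Read the letters $0$ and $\pm e_v$ as arrivals of types $0$ and $\pm v$. An admissible word has at most $n_1$ letters. Two words of equal length can be completed to $n_1$ agents by the same arrivals of type $0$. The net vectors are then the sums of the words.

Suppose $\kappa>1$. Start from the state reached after $n_1$ arrivals, with $b$ agents of each positive type and the rest of type $0$. The letter $e_v$ means that an agent of type $0$ leaves and then one of type $v$ enters. The letter $-e_v$ means that an agent of type $v$ leaves and then one of type $0$ enters. The letter $0$ does nothing.

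Along an admissible word, each positive type has between $0$ and $2b$ agents, and $2kb\le n_1$. Hence all departures are legal. There are at most $(1+\kappa)n/4\le\kappa n$ of them. The net vector is the sum of the word plus $(b,\dots,b)$.

In both cases, part 2 proves the lemma.

## APPENDIX F: PROOFS OF AUXILIARY LEMMAS

### 1) Proof of Lemma 4

For a state $s$ reachable in exactly $t$ steps from the given state, let $U_t(s)$ be the coordinatewise maximum of $\nu(\omega)$ over the words $\omega$ of length $t$ leading to $s$.

The hypothesis implies $m>32$. Choose $y$ uniformly in $[-m/8,m/8]^d$. For a fixed vector $U$, the probability that $|y_i-U_i|<1$ for at least $d/2$ indices is at most
$$2^d(8/m)^{d/2}=(m/32)^{-d/2}.$$
There are at most $mW$ vectors $U_t(s)$ with $t<m$. We can therefore fix $y$ so that each of them differs from $y$ by at least $1$ in more than $d/2$ coordinates.

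Construct $\omega_0$ one letter at a time. If the current label is $U=U_t(s)$, put $\sigma_i=\operatorname{sign}(y_i-U_i)$ when $|y_i-U_i|\ge1$, and put $\sigma_i=0$ otherwise. Then
$$\|U+\nu(\sigma)-y\|_1\le\|U-y\|_1-3d/8 .$$
The next label equals $U+\nu(\sigma)+r_t$ for some coordinatewise nonnegative $r_t$. The initial distance to $y$ is at most $dm/8$, and the final distance is nonnegative. Hence $\sum_t\|r_t\|_1\ge dm/4$.

At the final state $s$ we have $U_m(s)-\nu(\omega_0)=\sum_tr_t$. Let $\omega_i$ be a word attaining the $i$th coordinate of $U_m(s)$. These words have the required properties.

### 2) Proof of Lemma 5

We use two published results.

- *Warren's bound* [18]. If $a\ge l$, then $a$ real polynomials of degree at most $2$ in $l$ variables take at most $(8ea/l)^l$ sign patterns in $\{\pm1\}^a$.
- *Restricted invertibility* [19, Theorem 2, for the identity operator and parameter $1/2$]. If $u_1,\dots,u_k\in\mathbb R^r$ satisfy $\sum_wu_wu_w^\top=I$, then some $\lfloor r/4\rfloor$ of them have a Gram matrix with least eigenvalue at least $r/(4k)$.

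Put $r=\lfloor k/200\rfloor$. We choose $G$ by the counting argument of [20]. A $k\times k$ matrix of rank at most $r$ is a product of a $k\times r$ matrix and an $r\times k$ matrix. By Warren's bound, such matrices have at most
$$(4ek/r)^{2rk}\le(800e)^{k^2/100}\le2^{0.12k^2}$$
sign patterns without zeros. A Hamming ball of radius $k^2/4$ contains at most $2^{0.82k^2}$ sign matrices. Some $G$ therefore differs from every such pattern in more than $k^2/4$ entries.

It follows that no matrix $R$ of rank at most $r$ has $R_{wv}G_{wv}>0$ on $3/4$ of the entries. Indeed, any zero entries of $R$ could be removed by a small perturbation of its factors.

Let $g$ be as in the lemma, and suppose its $r$th largest singular value is below $\sqrt k/8$. Then $g=R+E$ with $\operatorname{rank}R\le r$ and $\|E\|_F^2\le k^2/64$. At most $k^2/16$ entries of $E$ have absolute value at least $1/2$. Thus $R_{wv}G_{wv}>0$ on at least $13/16$ of the entries, a contradiction.

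Let $U_r,\Sigma_r,V_r$ be the factors for the top $r$ singular values of $g$. Apply restricted invertibility to the rows of $U_r$. This gives a set $\mathcal J$ of size $\lfloor r/4\rfloor=\lfloor k/800\rfloor$. For $\sigma\in[-1,1]^{\mathcal J}$ there is then a vector $y$ with
$$(U_ry)_{\mathcal J}=\sigma,\qquad\|y\|_2^2\le4k|\mathcal J|/r\le k .$$
The vector $x=V_r\Sigma_r^{-1}y$ satisfies $g_{\mathcal J}x=\sigma$ and $\|x\|_2\le8$. Hence $\|x\|_1\le8\sqrt k$.

## APPENDIX G: PROOF OF PROPOSITION 4

It suffices to treat $L=1$. A larger $L$ only enlarges the class of games. For $L<1$, replace $\mathrm{Br}(z,\alpha)$ by $L\,\mathrm{Br}(\min\{z/L,1\},\alpha)$. This multiplies every equilibrium action by $L$, so the bound for $L=1$ applies with accuracy $\epsilon/L$.

### 1) Parameters

Let $k=\lfloor cK\rfloor$, where $c>0$ is a small absolute constant. Since $K\ge\epsilon^{-2/3}$, we can make $k$ as large as needed by taking $\epsilon_0$ small after fixing $c$.

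Take $G$ from Lemma 5 and the corresponding game from Lemma 3. Consider an $\epsilon$-accurate center for this game with $W$ states, and the automaton that it yields. Put $d=\lfloor k/800\rfloor\ge k/1000$ and $m=\lceil n^{1/8}\rceil$. We will show that
$$mW\ge(m/32)^{d/2}, \tag{9}$$
which gives $\log W=\Omega(k\log n)$.

Suppose that (9) fails. Set
$$\theta=2\cdot10^4\gamma\epsilon n,\quad s=k^3,\quad\ell=\lceil8s\sqrt k\rceil,\quad R=\Big\lceil\frac{400\theta k}{sm}\Big\rceil,\quad\mu=\frac{6km^2\ell^2}{\theta}.$$
By (2), $k\le n^{1/8}$ and $\theta\ge n^{7/8}$. Hence $k^5m/\theta\le2n^{-1/8}$, which is as small as needed. In particular, $R\le401\theta k/(sm)$. We also have $\ell\le9s\sqrt k$, $k\le c/\epsilon$ and $k^{3/2}\le c^{3/2}(1+\kappa)/(\gamma\epsilon)$. For small $c$ and $\epsilon_0$, these give
$$2m\ell R\le7218\,\theta k^{3/2}\le\frac{(1+\kappa)n}4,\qquad 2\theta+2m\ell\le3\theta\le b, \tag{10}$$
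$$R\mu\le401\cdot486\,k^6m\le\frac{\theta k}{100}. \tag{11}$$

### 2) The potential

Let $\pi(t)=t^2/4+k\max\{|t|-1,0\}^2$. Its derivative is $3k$-Lipschitz. For each row $G_w$ of $G$, define
$$\Psi_w(\delta)=\langle G_w,\delta\rangle-\theta\sum_{v=1}^k\pi(\delta_v/\theta),\qquad\delta\in\mathbb R^k .$$

For $j=0,\dots,R$ we construct admissible words $\Omega_0,\dots,\Omega_k$ of length $2m\ell j$ that end in a common state. The word $\Omega_0$ has sum $0$. For $w\ge1$, the sums $\delta_w$ of the words $\Omega_w$ satisfy
$$\Psi_w(\delta_w)\ge-j\mu,\qquad\sum_{w=1}^k\Psi_w(\delta_w)\ge j\Big(\frac{skm}{4000}-k\mu\Big). \tag{12}$$

For any such words, Lemma 3 gives
$$\Psi_w(\delta_w)\le\langle G_w,\delta_w\rangle\le192k\gamma\epsilon n\le\theta k/100 . \tag{13}$$
At $j=R$, however, (11) and (12) give $\sum_w\Psi_w(\delta_w)\ge\theta k^2/10-\theta k^2/100$. This contradicts (13). It therefore remains to construct the words.

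### 3) One round

For $j=0$, take empty words. Suppose the words are given for some $j<R$. By (11)–(13), each $w$ satisfies
$$\sum_v\pi(\delta_{wv}/\theta)\le k/50 .$$
The second term of $\pi$ forces $\|\delta_w\|_\infty\le2\theta$. The first term shows that at most $4k/50<k/8$ coordinates have $|\delta_{wv}|>\theta$.

Let $g$ be the matrix with rows $g_w=\nabla\Psi_w(\delta_w)$, so that $g_{wv}=G_{wv}-\pi'(\delta_{wv}/\theta)$. All its entries satisfy $|g_{wv}|\le4k$. Moreover, $g_{wv}G_{wv}\ge1/2$ whenever $|\delta_{wv}|\le\theta$. Lemma 5 therefore provides a set $\mathcal J$ of $d$ rows.

For each $\sigma\in\{0,\pm1\}^{\mathcal J}$, take the solution of $g_{\mathcal J}x=\sigma$ given by Lemma 5. Round the entries of $sx$ toward zero to obtain $x(\sigma)\in\mathbb Z^k$. Since $\|x(\sigma)\|_1\le\ell$, we can represent $\sigma$ by a word of length exactly $\ell$ with sum $x(\sigma)$. The value $\nu(\sigma)=g_{\mathcal J}x(\sigma)/s$ satisfies
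$$\|\nu(\sigma)-\sigma\|_\infty\le4k^2/s\le1/8 .$$

Apply Lemma 4 from the current common state, and expand each letter $\sigma$ into its word. We obtain words $\omega_0$ and $\omega_w$, $w\in\mathcal J$, of length $m\ell$ that end in a common state. Put $\omega_w=\omega_0$ for the other rows. Let $\xi_w$ be the sum of $\omega_w$ minus the sum of $\omega_0$. Then
$$\|\xi_w\|_2\le2m\ell,\qquad\langle g_w,\xi_w\rangle\ge0,\qquad\sum_{w=1}^k\langle g_w,\xi_w\rangle\ge\frac{sdm}4\ge\frac{skm}{4000}.$$

For each $w=0,\dots,k$, append to $\Omega_w$ the word $\omega_w$, followed by $\omega_0$ with all its letters negated. The new words end in a common state, and they are admissible by (10). Their sums are $0$ for $w=0$ and $\delta_w+\xi_w$ for $w\ge1$. Finally,
$$\Psi_w(\delta_w+\xi_w)\ge\Psi_w(\delta_w)+\langle g_w,\xi_w\rangle-\frac{3k}{2\theta}\|\xi_w\|_2^2\ge\Psi_w(\delta_w)+\langle g_w,\xi_w\rangle-\mu .$$
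This proves (12) for $j+1$ and completes the proof.
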